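# Exactly unbiased estimation in Birnbaum–Saunders nonlinear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the bias in Birnbaum–Saunders regression can be removed exactly, rather than to second order. Two replicates yield elementary unbiased estimators of the squared shape parameter and of the median life. More generally, every positive power of the shape parameter has an unbiased estimator whenever the mean vector obeys one linear constraint. In regular linear models, and in nonlinear models with finitely many covariate levels, exact unbiasedness costs no asymptotic efficiency. We then prove a converse for several standard nonlinear models. In particular, the shape parameter of a Michaelis–Menten regression has an unbiased estimator if and only if some covariate value is repeated.

## 1 Introduction

The distribution of Birnbaum and Saunders (1969) is a standard model for fatigue life. It is indexed by its median and by a shape parameter $\alpha$. Rieck and Nedelman (1991) let the logarithm of the median depend linearly on covariates, and Lemonte and Cordeiro (2009) extended their model to nonlinear regression functions.

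The usual estimators of $\alpha$ are markedly biased in small samples, and many remedies have been proposed. Ng et al. (2003) studied simple corrections and the jackknife. Lemonte et al. (2007) obtained second-order biases by the method of Cox and Snell (1968), Lemonte et al. (2008) used the bootstrap, and Cysneiros et al. (2008) adjusted the profile likelihood. Balakrishnan and Zhu (2014) noted that the ratio of two lifetimes is unbiased for $(1+\alpha^2/2)^2$, but the resulting estimator of $\alpha$ is negatively biased. Balakrishnan and Kundu (2019) review this literature. All these corrections are approximate. We know of no exactly unbiased estimator of $\alpha$, or of the median with $\alpha$ unknown, even for a simple random sample.

Lemonte and Cordeiro (2009) found that the $n^{-1}$ bias of the maximum likelihood estimator of $\alpha$ involves the regression function only through its number of parameters. In this paper we ask whether the bias can be removed altogether, and whether the answer is equally indifferent to the regression function. It is not. One linear constraint on the means suffices for exact removal. For the two nonlinear models simulated in that paper, on the other hand, covariates drawn from a continuous distribution almost surely leave $\alpha$ with no unbiased estimator, whatever the sample size.

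Finding unbiased estimators by inverting integral transforms is a classical idea; see Olkin and Pratt (1958), Tate (1959) and Neyman and Scott (1960). Our efficiency argument uses sample splitting, as in Schick (1986). Our converse starts from a Taylor expansion at the vertex of a cone, a device used for spherical means by Agranovsky and Quinto (1996).

Section 2 fixes the notation. Section 3 treats replicates, Section 4 a general linear constraint, and Section 5 efficiency. Section 6 gives a criterion for non-existence, which Section 7 applies to special models. Section 8 contains some numerical values and Section 9 our conclusions.

## 2 Model specification

Let the log-lifetimes be
$$y_i=\log T_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\mu=\mu(\beta)$ ranges over a set $\mathcal M\subset\mathbb R^n$, the *mean surface*. The errors are independent and $\mathcal{SN}(\alpha,0,2)$ distributed, that is, $2\alpha^{-1}\sinh(\varepsilon_i/2)$ is standard normal. With $\phi=\alpha^{-2}$, their density is
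$$f_\phi(y)=(\phi/2\pi)^{1/2}\cosh(y/2)\exp\{-\phi(\cosh y-1)\}.\tag{1}$$
The median of $T_i$ is $e^{\mu_i}$. Also, $2(\cosh\varepsilon_i-1)\sim\alpha^2\chi_1^2$, and $\varepsilon_i$ has exponential moments of all orders. For a vector $y$ of any length, we write $K(y)=\sum_i(\cosh y_i-1)$.

A Borel function of the data is *unbiased* for a parameter if it is integrable and has that parameter as its mean, for all $\beta$ and all $\alpha>0$. Hyperplanes need not contain the origin.

## 3 Unbiased estimators from two replicates

Suppose that $\mu_1=\mu_2$, as happens in any model when two specimens share their covariates. Put
$$\delta=|y_1-y_2|/2,\qquad c=\cosh\delta,\qquad t=(\varepsilon_1+\varepsilon_2)/2,\qquad V=c\cosh t.$$
Then $V=(\cosh\varepsilon_1+\cosh\varepsilon_2)/2$, so $V-1$ is exponential with mean $\alpha^2/2$. The variable $V$ is not observed, but $c$ is.

By (1), the density of $(t,\delta)$ is proportional to $(\cosh t+c)e^{-2\phi V}$. Changing variables, the density of $c$ given $V=v$ is proportional to
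$$\frac{c+v/c}{\sqrt{(v^2-c^2)(c^2-1)}},\qquad 1<c<v.$$
For $1\le s<v$, the substitution $w=c^2$ gives
$$\int_s^v\frac{(c+v/c)\,dc}{\sqrt{(v^2-c^2)(c^2-s^2)}}=\frac\pi2\Bigl(1+\frac1s\Bigr).$$
Taking $s=1$ shows that the normalizing constant is $\pi$. For general $s$ we obtain
$$\mathbb E\left[\frac{2s}{s+1}\sqrt{\frac{c^2-1}{c^2-s^2}}\;\mathbf 1\{c>s\}\,\middle|\,V\right]=\mathbf 1\{V>s\}.$$
Let $h$ be monotone and locally absolutely continuous on $[1,\infty)$. Integrating against $h'(s)\,ds$ and using Tonelli's theorem, we find that $\mathbb E\{G_h(c)\mid V\}=h(V)$, where
$$G_h(c)=h(1)+2\sinh\delta\int_1^c\frac{s\,h'(s)\,ds}{(s+1)\sqrt{c^2-s^2}}.\tag{2}$$

The choices $h(v)=2(v-1)$ and $h(v)=\{8(v-1)/\pi\}^{1/2}$ give $\mathbb Eh(V)=\alpha^2$ and $\alpha$, respectively. For the median, take $h(v)=1/v$. Since $(T_1+T_2)/2=e^{\mu_1+t}c$ and the density is even in $t$,
$$\mathbb E\{\tfrac12(T_1+T_2)G_h(c)\}=e^{\mu_1}\mathbb E\{VG_h(c)\}=e^{\mu_1}.$$
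To evaluate (2), note that the integrals of $1$, $1/s$ and $1/(s+1)$ against $(c^2-s^2)^{-1/2}ds$ over $(1,c)$ are $\arctan(\sinh\delta)$, $\delta/c$ and $(\log c)/\sinh\delta$. We have proved the following.

**Theorem 1.** *If $\mu_1=\mu_2$, the statistics*
$$4\sinh\delta\,\arctan(\sinh\delta)-4\log\cosh\delta,\tag{3}$$
$$\sqrt{\frac8\pi}\,\sinh\delta\int_1^c\frac{s\,ds}{(s+1)\sqrt{(s-1)(c^2-s^2)}},\tag{4}$$
$$\frac{T_1+T_2}{2}\,\bigl\{1+2\log\cosh\delta-2\delta\tanh\delta\bigr\}\tag{5}$$
*are unbiased for $\alpha^2$, $\alpha$ and the median life $e^{\mu_1}$, respectively.*

By (2), the statistics (3) and (4) are nonnegative. They can be averaged over all pairs of replicates, and their validity does not depend on the form of the regression function.

## 4 Unbiased estimators from a linear constraint

We now replace $y_1-y_2$ by a general contrast. Let $m\ge2$, $k\ge0$ and $A\ge1$, and let $a,b\in\mathbb R^m$ satisfy $A^{-1}\le|a_i|\le A$ and $|b_i|\le A$. For a vector $\varepsilon$ of $m$ errors, we shall construct a function $G$ such that
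$$\mathbb E\{e^{b^\top\varepsilon}G(a^\top\varepsilon)\}=\alpha^k\ \text{ for all }\alpha>0,\qquad |G(d)|\le Ce^{C|d|}.\tag{6}$$
In this section $C$ denotes positive constants that depend only on $m$, $A$, $k$ and the order of any derivative involved.

First, we choose coordinates on the half-space $a^\top\varepsilon>0$. For $\tau>0$, put
$$q_i=\operatorname{arsinh}(\tau a_i),\qquad d=a^\top q,\qquad u=K(q),\qquad R=u+m=\sum_i\cosh q_i.$$
Both $d$ and $u$ increase from $0$ to $\infty$ with $\tau$, and $\mathrm du=\tau\,\mathrm dd$. Each point of the half-space is uniquely $q+v$, with $v$ in $\mathcal H=\{v:a^\top v=0\}$. Since $\sum v_i\sinh q_i=0$, we have $K(q+v)=u+R\Phi(v)$, where
$$\Phi(v)=R^{-1}\sum_i\{\cosh q_i\,(\cosh v_i-1)+\sinh q_i\,(\sinh v_i-v_i)\}.$$
Write $W(\varepsilon)=e^{b^\top\varepsilon}\prod\cosh(\varepsilon_i/2)$. Then $W(q+v)=W(q)w(v)$, where
$$w(v)=e^{b^\top v}\prod_i\{\cosh(v_i/2)+\tanh(q_i/2)\sinh(v_i/2)\}.$$
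The functions $\Phi$ and $w$ depend continuously on $u$. They and their derivatives in $v$ are bounded by $Ce^{C\|v\|}$, uniformly in $u$.

Each summand of $\Phi$ is convex and nonnegative, and $\cosh q_i\ge R/(mA^2)$. For $v\in\mathcal H$, some index has $a_iv_i\ge\max_j|a_jv_j|/m$. For that index, $\sinh q_i\,(\sinh v_i-v_i)\ge0$. Hence
$$\Phi(v)\ge C^{-1}\{\cosh(\|v\|/C)-1\},\qquad v\in\mathcal H.\tag{7}$$

Second, we study integrals over $\mathcal H$. Call a smooth function of one variable *tame* if it and each of its derivatives obey a bound $C(1+|\cdot|)^C$.

For a unit vector $\xi\in\mathcal H$ and $r\in\mathbb R$, write $\Phi(r\xi)=r^2\Phi_1(r,\xi)$. By Taylor's formula, $\Phi_1$ is smooth with $r$-derivatives bounded by $Ce^{C|r|}$, and $\Phi_1\ge1/C$ by (7). Put $\zeta=r\Phi_1^{1/2}$. Convexity gives $r\,\partial_r\Phi\ge\Phi$, whence $\partial_r\zeta\ge\Phi_1^{1/2}/2\ge1/C$.

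The inverse map $r=\rho(\zeta,\xi)$ therefore exists on $\mathbb R$, and $|\rho|\le C\log(2+|\zeta|)$ by (7). The chain rule shows that $\rho$ is tame, and so is $\rho/\zeta=\int_0^1\partial_\zeta\rho(t\zeta,\xi)\,dt$.

Let $\nu=(m-1)/2$. In polar coordinates,
$$L(z):=\int_{\{v\in\mathcal H:\,\Phi(v)\le z\}}w(v)\,dv=z^\nu\Lambda(z),$$
where
$$\Lambda(\zeta^2)=\int_{\|\xi\|=1}\int_0^1(\rho/\zeta)^{m-1}w(t\rho\xi)\,t^{m-2}\,dt\,d\xi.$$
The right side is tame in $\zeta$. It is also even, because $\rho(-\zeta,-\xi)=-\rho(\zeta,\xi)$. If $E$ is tame and even, so is $E'(\zeta)/(2\zeta)=\frac12\int_0^1E''(t\zeta)\,dt$. Repeating this step shows that $\Lambda$ is tame on $[0,\infty)$. Moreover,
$$\Lambda(0)=(m-1)^{-1}\int_{\|\xi\|=1}\Phi_1(0,\xi)^{-\nu}d\xi\in[1/C,\,C].$$

For $s>0$, we have $\int_{\mathcal H}we^{-s\Phi}dv=s\int_0^\infty e^{-sz}L(z)\,dz$. If $\nu$ is an integer, integrate by parts $\nu+1$ times. Otherwise, integrate by parts $\nu+3/2$ times after replacing $L$ by
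$$L_*(z)=\pi^{-1/2}z^{\nu+1/2}\int_0^1t^\nu(1-t)^{-1/2}\Lambda(tz)\,dt,$$
whose Laplace transform is $s^{-1/2}$ times that of $L$. In both cases,
$$\int_{\mathcal H}we^{-s\Phi}dv=\kappa_us^{-\nu}\Bigl\{1+\int_0^\infty e^{-sz}N_u(z)\,dz\Bigr\}.\tag{8}$$
Here $\kappa_u=\Gamma(\nu+1)\Lambda(0)$, and $N_u(z)$ is jointly continuous with $|N_u(z)|\le C(1+z)^C$.

Third, we solve for $G$. Let $G(d)=0$ for $d\le0$. For $d>0$, write
$$G(d)=\frac{(2\pi)^{m/2}\|a\|\,\tau R^\nu}{\kappa_uW(q)}\,\chi(u),\tag{9}$$
where $\chi$ is integrable near zero and of polynomial growth. By (1), (8) with $s=\phi R$, and Fubini's theorem,
$$\mathbb E\{e^{b^\top\varepsilon}G(a^\top\varepsilon)\}=\phi^{1/2}\int_0^\infty e^{-\phi t}\{\chi(t)+\mathcal Q\chi(t)\}\,dt,$$
where
$$\mathcal Q\chi(t)=\int_0^tN_u\Bigl(\frac{t-u}{u+m}\Bigr)\frac{\chi(u)}{u+m}\,du.$$
The expectation equals $\phi^{-k/2}=\alpha^k$ provided that $\chi$ solves the Volterra equation
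$$\chi+\mathcal Q\chi=\chi_0,\qquad \chi_0(t)=t^{(k-1)/2}/\Gamma\{(k+1)/2\}.$$

The kernel of $\mathcal Q$ is bounded by $B(t+m)^B(u+m)^{-B-1}$ for some $B=B(m,A,k)\ge k+1$. Thus $|\mathcal Q\chi_0(t)|\le C(t+m)^B$, and by induction, with the same $C$,
$$|\mathcal Q^{j+1}\chi_0(t)|\le C(t+m)^B\{B\log(1+t/m)\}^j/j!.$$
Hence $\chi=\sum_{j\ge0}(-\mathcal Q)^j\chi_0$ converges and solves the equation, with $|\chi|\le\chi_0+C(t+m)^{2B}$.

Finally, $|q_i|\le Ad$ and $\tau^2\le A^2u(u+2)$. So $R$ and $1/W(q)$ are at most $Ce^{Cd}$, and the factor $\tau$ in (9) cancels the possible singularity of $\chi_0$ at zero. This establishes (6).

Suppose now that $a^\top\mu=a_0$ on $\mathcal M$, with $a\ne0$, and discard the observations with $a_i=0$. If two or more remain, use $G(a^\top y-a_0)$ with $b=0$. If only one remains, its error is observed, and a multiple of $|\sinh(\varepsilon_i/2)|^k$ is unbiased for $\alpha^k$.

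In a full-rank linear model $\mu=X\beta$ with no leverage equal to one, some $a$ with $X^\top a=0$ has no zero entry. Taking $X^\top b=x_0$ and $k=0$, we see that $e^{b^\top y}G(a^\top y)$ has mean $\exp(x_0^\top\beta)$. We have obtained the main existence result.

**Theorem 2.** *If the mean surface lies in a hyperplane, then $\alpha^k$ has an unbiased estimator for every $k>0$. In a full-rank linear model with no leverage equal to one, so does the median life at any covariate value. These estimators have finite moments of all orders.*

The first statement covers every linear model with fewer coefficients than observations.

## 5 Efficiency

Let $\mu_i=x_i^\top\beta$, with $\beta\in\mathbb R^p$ and $p$ fixed. Assume that the $x_i$ are bounded and that the smallest eigenvalue of $X^\top X/n$ stays away from zero. A nonlinear model observed at finitely many covariate levels, each with a non-vanishing share of the sample, is a submodel of such a model, namely the one-way layout. The information bound for $\alpha$ is $\alpha^2/(2n)$ in either case (Lemonte and Cordeiro, 2009, Section 2).

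We begin by forming blocks to which (6) applies uniformly. By the Cauchy–Binet formula, the average of $\det(x_{i_1},\dots,x_{i_p})^2$ over all $n^p$ tuples is $p!\det(X^\top X/n)$. The determinants are bounded, so for some $c_0>0$ at least $c_0n^p$ tuples have $|\det|\ge c_0$.

Partition the range of the covariates into a fixed number of small cells. Some $p$-tuple of cells contains a fixed proportion of these tuples, so each of its cells contains at least $c_1n$ observations, with $c_1>0$ fixed. If the cells are small enough, these $p$ cells are distinct. Moreover, any matrices $X_1,X_2$ formed by taking one row from each of them, in order, have uniformly bounded inverses and satisfy $\|X_2^{-\top}X_1^\top\mathbf 1-\mathbf 1\|_\infty\le1/2$.

This gives $\lfloor c_1n/2\rfloor$ disjoint blocks of $2p$ observations. In each block take
$$a=(\mathbf 1,\,-X_2^{-\top}X_1^\top\mathbf 1),\qquad b_i=(X_1^{-\top}x_i,\,0).$$
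Then $a$ annihilates the block's mean vector, and $b_i$ maps that vector to $\mu_i$. Applying (6) with $b=0$ or $b=\pm b_i$, each block supplies unbiased estimators of $\alpha$, $\alpha^2$ and $e^{\pm\mu_i}$, as well as the linear estimator of $\mu_i$. Their errors (relative errors for $e^{\pm\mu_i}$) have moments of every order bounded uniformly in the block, $i$ and $n$.

Reserve four groups of $\ell=\lceil n^{2/3}\rceil$ blocks, and average the estimators within groups:

- Group 1 gives estimators $\hat\mu_i$ of $\mu_i$ and $\bar\alpha$ of $\alpha$. Put $\alpha_0=\max(\bar\alpha,1/\log n)$.
- Group 2 gives estimators $U_i^+$ of $e^{\mu_i}$ and $\alpha_1$ of $\alpha$.
- Group 3 gives estimators $U_i^-$ of $e^{-\mu_i}$ and $\alpha_2$ of $\alpha$.
- Group 4 gives an estimator $\omega$ of $\alpha^2$.

Let $I$ index the remaining $n'=n-8p\ell$ observations, and define
$$S=\frac1{n'}\sum_{i\in I}\Bigl\{2\cosh(y_i-\hat\mu_i)-2-\Bigl(1+\frac\omega2\Bigr)(U_i^+e^{-\hat\mu_i}-1)(1-U_i^-e^{\hat\mu_i})\Bigr\},$$
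$$\tilde\alpha=\frac{\alpha_1+\alpha_2}2+\frac{S-\alpha_1\alpha_2}{2\alpha_0}.\tag{10}$$

Write $\Delta_i=\mu_i-\hat\mu_i$. Given group 1, the first term in the braces has mean $(2+\alpha^2)\cosh\Delta_i$, and the triple product has mean $(2+\alpha^2)(\cosh\Delta_i-1)$. So $S$ and $\alpha_1\alpha_2$ both have conditional mean $\alpha^2$, and $\tilde\alpha$ is unbiased.

By the Marcinkiewicz–Zygmund inequality, every group average has error (relative error for $U_i^\pm$) of order $\ell^{-1/2}$ in each $L^r$. By Jensen's inequality, $e^{\pm\Delta_i}$ is bounded in each $L^r$. Hölder's inequality then shows that the triple product and $\cosh\Delta_i-1$ are $O(1/\ell)$ in $L^2$. Further,
$$\cosh(y_i-\hat\mu_i)=\cosh\varepsilon_i\cosh\Delta_i+\sinh\varepsilon_i\sinh\Delta_i,$$
and the average of the last terms is $O\{(n\ell)^{-1/2}\}$ in $L^2$, since given group 1 they are independent and centred. Therefore
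$$S-\alpha^2=\Xi+O_{L^2}(1/\ell),\qquad \Xi=\frac1{n'}\sum_{i\in I}(2\cosh\varepsilon_i-2-\alpha^2)\sim\alpha^2\Bigl(\frac{\chi^2_{n'}}{n'}-1\Bigr).$$

Rearranging (10) gives
$$\tilde\alpha-\alpha=\frac{S-\alpha^2+(\alpha-\alpha_0)^2-(\alpha_1-\alpha_0)(\alpha_2-\alpha_0)}{2\alpha_0}=\frac{\Xi}{2\alpha_0}+O_{L^2}\Bigl(\frac{\log n}\ell\Bigr).$$
Here $\Xi$ is independent of $\alpha_0$. Chebyshev's inequality and the bound $\alpha_0^{-2}\le\log^2n$ give $\alpha_0\to\alpha$ in probability and $\mathbb E\alpha_0^{-2}\to\alpha^{-2}$. This proves the next result.

**Theorem 3.** *Under the assumptions of this section, $\tilde\alpha$ is exactly unbiased for all large $n$. For every $(\beta,\alpha)$,*
$$n\operatorname{Var}(\tilde\alpha)\to\alpha^2/2,\qquad \sqrt n(\tilde\alpha-\alpha)\to\mathcal N(0,\alpha^2/2)\ \text{ in distribution}.$$

## 6 Non-existence of unbiased estimators

Suppose now that $\mathcal M$ is a *cone*, meaning that $t\mathcal M\subset\mathcal M$ for all $t>0$. Let $g(y)$ be unbiased for $\alpha^k$, where $k>0$.

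The ratio of $K(y-\mu)+n$ to $K(y)+n$ lies between $e^{-\|\mu\|}$ and $e^{\|\mu\|}$. Integrability of $g$ for all $\alpha$ therefore implies that $\int|g|e^{-\phi K}dy<\infty$ for every $\phi>0$. Hence
$$F(\mu,\phi)=\int g(y)\prod_if_\phi(y_i-\mu_i)\,dy$$
is smooth on $\mathbb R^n\times(0,\infty)$ and can be differentiated under the integral sign.

For $\mu\in\mathcal M$, the function $t\mapsto F(t\mu,\phi)$ is constant on $t>0$. Letting $t\to0$, we see that $F(0,\phi)=\phi^{-k/2}$, and that every homogeneous polynomial $\mu\mapsto(\mu^\top\nabla)^dF(0,\phi)$ with $d\ge1$ vanishes on $\mathcal M$.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors, and consider the following condition.

> **(N)** Every homogeneous polynomial $P$ of positive even degree less than $n+k+2$ that vanishes on $\mathcal M$ satisfies $\sum_iP(\mathbf e_i)=0$.

Put $J=\lceil(n+k)/2\rceil$. Under (N),
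$$\sum_i\frac{\partial^{2j}F}{\partial\mu_i^{2j}}(0,\phi)=0,\qquad j=1,\dots,J.\tag{11}$$
For normal errors, the case $j=1$ and the heat equation would already give a contradiction. Here we need a substitute for that equation.

Let $\mathcal D=\phi\,\partial/\partial\phi$ and $z=\phi(\cosh y-1)$. Differentiation of (1) gives $\mathcal Df_\phi=(\frac12-z)f_\phi$ and
$$\frac{\partial^2f_\phi}{\partial y^2}=\mathcal D^2f_\phi-2\phi\,\mathcal Df_\phi.\tag{12}$$
Indeed, both sides equal $(\frac14-\phi-2z+z^2+2\phi z)f_\phi$. It follows that the functions $w_j=\phi^{-j}\partial^{2j}f_\phi/\partial y^{2j}$ satisfy
$$w_{j+1}=\{-2(\mathcal D+j)+\phi^{-1}(\mathcal D+j)^2\}w_j.$$
Since $\mathcal D(\phi^{-l}z^df_\phi)=(d-l+\frac12-z)\phi^{-l}z^df_\phi$, induction gives
$$w_j=f_\phi\sum_{l=0}^j\phi^{-l}h_{jl}(z),$$
where the $h_{jl}$ are polynomials with $\deg h_{jl}\le j+l$ and $\deg h_{j0}=j$.

We claim that, for every $N\ge0$, there is a finite expansion
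$$\mathcal Df_\phi=\sum_{j=0}^Nc_j(\phi)w_j+f_\phi\sum_{l\ge N}\phi^{-l}r_l(z),\tag{13}$$
in which the $r_l$ are polynomials with $\deg r_l\le l+1$. For $N=0$, take $c_0=0$ and $r_0=\frac12-z$. To pass from $N$ to $N+1$, write $r_N=\sum_{j\le N+1}\gamma_jh_{j0}$, and substitute
$$h_{j0}f_\phi=w_j-f_\phi\sum_{l\ge1}\phi^{-l}h_{jl}.$$
The new terms of order $\phi^{-N-l}$ have degree at most $N+l+1$, as required.

Take $N=J$ and integrate (13) over $y$. The functions $\mathcal Df_\phi$ and $w_1,\dots,w_J$ integrate to zero, and $2z\sim\chi^2_1$ under $f_\phi$. So $c_0(\phi)=O(\phi^{-J})$. With $C$ now depending only on $J$, we obtain
$$\Bigl|\mathcal Df_\phi-\sum_{j=1}^Jc_j(\phi)w_j\Bigr|\le C\phi^{-J}(1+z)^Cf_\phi,\qquad\phi\ge1.$$

Apply $\mathcal D$ to each factor in the definition of $F(0,\phi)$. By (11), the contributions of $w_1,\dots,w_J$ vanish after summation over the factors. Thus
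$$|\mathcal DF(0,\phi)|\le nC\phi^{n/2-J}\int|g(y)|\,\{1+\phi K(y)\}^Ce^{-\phi K(y)}\prod_i\cosh(y_i/2)\,dy.$$
For $\phi\ge2$, the integrand is bounded by a constant times $|g|e^{-K}\prod\cosh(y_i/2)$, which is integrable. The integral therefore tends to zero as $\phi\to\infty$, and $\mathcal DF(0,\phi)=o(\phi^{-k/2})$. But $\mathcal DF(0,\phi)=-(k/2)\phi^{-k/2}$. This contradiction proves our converse.

**Theorem 4.** *Let $k>0$. If the mean surface is a cone satisfying (N), then $\alpha^k$ has no unbiased estimator.*

No assumption on the estimator beyond integrability was used. Nor can the conclusion be avoided by keeping $\mu$ away from the vertex. The integral defining $F$ is holomorphic on $\{|\operatorname{Im}\mu_i|<\pi/2\}$. So if $\mu(\beta)$ is analytic on a connected domain, unbiasedness for $\beta$ in an open set extends to the whole domain.

## 7 Special models

We now apply Theorems 2 and 4 to models listed by Lemonte and Cordeiro (2009, Sections 4–6). Throughout, $k>0$ is fixed, $\eta$ ranges over $\mathbb R$ or an open half-line ending at zero, and $\gamma$ ranges over an open interval on which the model is analytic.

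First, consider the Michaelis–Menten model $\mu_i=\eta x_i/(\gamma+x_i)$, with $x_i>0$. Suppose that the $x_i$ are distinct and that $P$, homogeneous of degree $d$, vanishes on $\mathcal M$. Then
$$P\Bigl(\frac{x_1}{\gamma+x_1},\dots,\frac{x_n}{\gamma+x_n}\Bigr)$$
is the zero rational function of $\gamma$. Multiplying by $(\gamma+x_i)^d$ and letting $\gamma\to-x_i$ gives $P(\mathbf e_i)=0$. So (N) holds. If instead two of the $x_i$ coincide, Theorem 2 applies.

Next, consider the partially nonlinear model $\mu=Z\lambda+\eta\,\mathbf g(\gamma)$, with $\lambda$ unrestricted. Suppose that
$$\mathbf g(\gamma)=\sum_{j=1}^rg_j(\gamma)\mathbf c_j,$$
where the $\mathbf c_j$ are fixed vectors and the functions $g_1,\dots,g_r$ satisfy no nontrivial homogeneous polynomial relation of degree less than $n+k+2$.

If $[Z,\mathbf c_1,\dots,\mathbf c_r]$ has rank less than $n$, Theorem 2 applies. Otherwise, let $P$ have degree less than $n+k+2$ and vanish on $\mathcal M$. For fixed $\lambda$, the polynomial $s\mapsto P(Z\lambda+\sum s_j\mathbf c_j)$ vanishes at $s_j=\eta g_j(\gamma)$ for all admissible $\eta$ and $\gamma$. Each of its homogeneous parts then vanishes at $s_j=g_j(\gamma)$, and so is zero. Hence $P=0$, and (N) holds. Two families satisfy the assumption on the $g_j$.

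*Logarithmic models.* In the Darby–Ellis model $\mu_i=\lambda-\eta\log(x_{i1}+\gamma x_{i2})$ and the Stone model $\mu_i=\lambda+\eta\log\{x_{i1}/(\gamma+x_{i2})\}$, with positive covariates, we may take the $g_j$ to be the constant $1$ and functions $\log(\gamma+\xi_j)$ with distinct $\xi_j$. Analytic continuation around the points $-\xi_j$ shifts these logarithms by arbitrary integer multiples of $2\pi\mathrm i$. A polynomial that vanishes at all these shifts is zero, so there is no relation of any degree.

*Exponential models.* If $\mathbf g(\gamma)$ has entries $e^{\gamma x_i}$, take $g_j=e^{\gamma\xi_j}$, where $\xi_1,\dots,\xi_r$ are the distinct covariate values. A relation of degree $d$ requires two different multisets of $d$ of these values to have the same sum. Call the design *generic* if this does not happen for any $d<n+k+2$. This excludes only finitely many hyperplanes of values $(\xi_1,\dots,\xi_r)$.

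**Theorem 5.** *In the Michaelis–Menten, Darby–Ellis and Stone models with any positive covariates, and in the model $\mu_i=z_i^\top\lambda+\eta e^{\gamma x_i}$ with a generic design, $\alpha^k$ has an unbiased estimator if and only if the mean surface lies in a hyperplane. For the Michaelis–Menten model, this means that two covariate values coincide.*

Independent uniform covariates are almost surely distinct and generic. Thus $\alpha$ has no unbiased estimator in either simulation model of Lemonte and Cordeiro (2009), while repeating a single design point would provide one in the form (4).

The regression parameters are easier to settle. If an estimator has mean function $F$, then rescaling $(\lambda,\eta)$ by $t$ replaces $F(\mu,\phi)$ by $F(t\mu,\phi)$. Letting $t\to0$ shows that $\gamma$ never has an unbiased estimator. Differentiating at $t=0$ shows that $\eta$, or a component of $\lambda$, has one exactly when it is a linear function of $\mu$. Obstructions of this kind are familiar from Gleser and Hwang (1987) and Hirano and Porter (2012).

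The hyperplane condition is not necessary in every nonlinear model. For example, if two median lives are $1+\beta x_1$ and $1+\beta x_2$, with $0<x_1<x_2$, the mean surface is not contained in a line. Yet $x_2T_1-x_1T_2$ has mean $(x_2-x_1)(1+\alpha^2/2)$, which yields an unbiased estimator of $\alpha^2$.

## 8 Numerical results

Table 1 evaluates (3) and (5) for a single pair. For comparison, the modified moment estimators of Ng et al. (2003) are $2(\cosh\delta-1)$ for $\alpha^2$ and $\sqrt{T_1T_2}$ for the median. The last column shows that (5) can be negative when the lifetimes are very unequal. Likewise, the estimators of Theorems 2 and 3 are not guaranteed to be positive.

**Table 1.** Estimates from two replicates.

| $T_1/T_2$ | $2(\cosh\delta-1)$ | Estimator (3) | Estimator (5) divided by $\sqrt{T_1T_2}$ |
|---|---|---|---|
| 2 | 0.121 | 0.245 | 0.941 |
| 4 | 0.500 | 1.038 | 0.768 |
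| 9 | 1.333 | 2.902 | 0.440 |
| 25 | 3.200 | 7.468 | −0.157 |

In a simple random sample, one can average (3) over all pairs. Denote (3) by $H$. This U-statistic has asymptotic variance $4\operatorname{Var}\{\mathbb E(H\mid\varepsilon_1)\}/n$, against the information bound $2\alpha^4/n$.

Write $\sinh(\varepsilon_i/2)=\alpha Z_i/2$, and note that $0\le H\le\min(2\sinh^2\delta,\,2\pi\sinh\delta)$. By dominated convergence, $H/\alpha^2$ tends in $L^2$ to $(Z_1-Z_2)^2/2$ as $\alpha\to0$, and to $\pi|Z_1Z_2|\,\mathbf 1\{Z_1Z_2<0\}$ as $\alpha\to\infty$. The corresponding limits of the asymptotic efficiency are $1$ and $1/(\pi-2)\approx0.876$. The elementary estimator is thus nearly efficient for small $\alpha$, the usual case in fatigue studies.

## 9 Conclusions

The second-order bias of the shape estimator depends only on the dimension of the regression, but exact unbiasedness depends on the geometry of the mean surface. One linear constraint makes it possible, and regular linear or replicated designs allow it with full asymptotic efficiency. For the models of Theorem 5, such a constraint is also necessary.

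We have not settled exponential models with non-generic designs. For $\mu_i=\eta e^{\gamma i}$, $i=1,2,3$, the statistic $y_2^2-y_1y_3$ is unbiased for the error variance and condition (N) fails. We do not know whether $\alpha$ itself has an unbiased estimator in that case.
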